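# A short proof of the approximation theorem for functions of two linear forms in binary variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boros and Meñkov showed that $F(l_1(\mathbf x),l_2(\mathbf x))$, with $l_1$ and $l_2$ linear, can be maximized over $\{0,1\}^n$ to within $\epsilon$ in $O(n\log n+2^{C/\sqrt\epsilon}n)$ time, provided that $F$ has bounded second derivatives and satisfies a monotonicity condition. We give a proof consisting of one exchange inequality, which follows from the mean value theorem, and one telescoping sum. It needs no sorting, no solution of a continuous relaxation, and no separate treatment of large coefficients. The same argument shows that monotonicity is unnecessary and that $O((1+C^2/\epsilon)^5n)$ time suffices.

## 1 Introduction

A categorical attribute with $n$ values can be turned into a binary attribute by choosing some of its values and asking whether a record has one of them. Suppose that value $i$ occurs in a fraction $a_i$ of the positive examples and in a fraction $b_i$ of the negative ones. If $\mathbf x\in\{0,1\}^n$ describes the chosen values, then the resulting predicate holds on the fractions

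$$l_1(\mathbf x)=a_0+\sum_{i=1}^n a_ix_i\qquad\text{and}\qquad l_2(\mathbf x)=b_0+\sum_{i=1}^n b_ix_i$$

of the two classes, where $a_0=b_0=0$. Scoring the predicate by a function $F:\mathbb R^2\to\mathbb R$ of these fractions leads to the problem

$$\max_{\mathbf x\in\{0,1\}^n}F(l_1(\mathbf x),l_2(\mathbf x)).\tag{1}$$

Boros and Meñkov [3] studied (1) with arbitrary real coefficients, as we do here. The problem is NP-hard already for $F(X,Y)=XY$ [6]. The main result of [3], Theorem 2 there, is an additive approximation scheme, and our purpose is to prove it more simply.

## 2 Main Results

As in [3], arithmetic operations, comparisons and evaluations of $F$ take unit time. Put

$$A=\sum_{i=1}^n|a_i|,\qquad B=\sum_{i=1}^n|b_i|,\qquad \Omega=\{(l_1(\mathbf x),l_2(\mathbf x))\mid \mathbf x\in[0,1]^n\}.$$

The set $\Omega$ is convex, being an affine image of a cube. Two conditions on $F$ appear in [3].

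**(M)** For each $X$, the function $F(X,\cdot)$ is monotone, in a direction that may depend on $X$.

**(S)** At every point of $\Omega$, the function $F$ is twice differentiable, and its second partial derivatives have absolute value at most a given constant $K$.

The first result of [3] is a standard dynamic program. We recall its proof in Section 3 for completeness. Nothing else depends on it.

**Theorem 1** *If $F$ satisfies (M) and $l_1$ takes at most $L+1$ values on $\{0,1\}^n$, where $L\ge1$, then (1) can be solved in $O(nL)$ time.*

In Sections 4 and 5 we prove the approximation theorem in the following form.

**Theorem 2** *Suppose that $F$ satisfies (S), and let $C=(A+B)\sqrt{K/8}$. For every $\epsilon>0$, a binary vector $\mathbf x^\epsilon$ satisfying*

$$F(l_1(\mathbf x),l_2(\mathbf x))\le F(l_1(\mathbf x^\epsilon),l_2(\mathbf x^\epsilon))+\epsilon\qquad\text{for all }\mathbf x\in\{0,1\}^n$$

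*can be found in $O((1+C^2/\epsilon)^5n)$ time, and hence in $O(n\log n+2^{C/\sqrt\epsilon}n)$ time. For $F(X,Y)=XY$ the same holds with $C=\frac12\sqrt{AB}$. The implied constants are absolute.*

Theorem 2 of [3] is the second time bound under the additional hypothesis (M), stated with the larger constant $\sqrt{AB/2}$ for the product. Its consequences for predicates, Corollaries 2 and 3 of [3], also carry over.

**Corollary 1** *Let $l_1$ and $l_2$ come from a data set as in Section 1. Then Theorem 2 holds with $C=\sqrt{K/2}$, and with $C=1/2$ for the product. For $F(X,Y)=c+XY$ with $c>0$, relative error at most $\epsilon$ can be attained within the same time bounds, with $C=1/(2\sqrt c)$.*

The proof in [3], the only earlier one we know, goes through the continuous relaxation. After normalizing signs, it describes the vertices of $\Omega$, following [6] and using Dantzig's solution of the continuous knapsack problem [4]. It then moves a maximum to the boundary by (M), and estimates the loss at a neighboring vertex by integration by parts. Finally, it enumerates the assignments of the variables with large coefficients and bounds the number of such variables. None of these steps is needed below.

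We merge lists of partial solutions instead, keeping one solution in each cell of a grid. The algorithmic devices are known. Thinning the states of a dynamic program goes back to Ibarra and Kim [7] and Sahni [9]. Related approximation schemes are those of Badics and Boros [2] for a class of quadratic functions, and of Mittal and Schulz [8] for a class of monotone functions of low rank. Merging along a binary tree, with an accuracy depending on the level, is used for counting knapsack solutions in [5]. We borrow the accuracy of order $1/h^2$ at level $h$ from the merge-and-reduce method of computational geometry (see [1]).

The obstacle to using these devices for (1) is that (S) places no bound on the gradient of $F$, so two points of one cell may have very different values. Our observation is that it suffices to keep the point where $F$ itself is largest. The loss is then a second difference of $F$, which is exactly what (S) controls.

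## 3 An exact algorithm

From now on we identify binary vectors with subsets of $N=\{1,\dots,n\}$, and write

$$v(U)=\sum_{i\in U}(a_i,b_i),\qquad v_0=(a_0,b_0),\qquad f(U)=F(v_0+v(U)).$$

Thus (1) asks for the maximum of $f$.

**Proof of Theorem 1** (after [3]). For $k=0,\dots,n$, and for each value of $l_1$ on the subsets of $\{1,\dots,k\}$, record a subset attaining that value with the largest $l_2$, and one with the smallest. Keep these $O(L)$ records sorted by $l_1$, with subsets represented by back pointers. A subset either omits $k$ or contains it. Hence list $k$ is obtained in $O(L)$ time by merging list $k-1$ with its translate by $(a_k,b_k)$ and retaining the extreme records. By (M), list $n$ contains an optimal set. □

## 4 Comparing partial solutions

For $I\subseteq N$, let $A_I=\sum_{i\in I}|a_i|$ and $B_I=\sum_{i\in I}|b_i|$. The points $v(U)$ with $U\subseteq I$ lie in the rectangle

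$$R_I=\Big[\sum_{i\in I}\min(a_i,0),\ \sum_{i\in I}\max(a_i,0)\Big]\times\Big[\sum_{i\in I}\min(b_i,0),\ \sum_{i\in I}\max(b_i,0)\Big],$$

whose sides have lengths $A_I$ and $B_I$. Cutting each side of positive length into $r$ equal intervals partitions $R_I$ into at most $r^2$ parts, which we call its *$r$-cells*. A cut point is assigned to the lower interval.

Define the *weight* of $I$, for the two assertions of Theorem 2 respectively, by

$$w(I)=K(A+B)(A_I+B_I)\qquad\text{or}\qquad w(I)=BA_I+AB_I.$$

In either case $w$ is additive over disjoint sets, and $w(N)=8C^2$.

The next lemma says that the better of two sets in a cell remains almost as good as the other, however they are completed.

**Lemma 1** *Let $U,V\subseteq I$ be such that $v(U)$ and $v(V)$ lie in the same $r$-cell of $R_I$ and $f(U)\le f(V)$. Then for every $T\subseteq N\setminus I$,*

$$f(U\cup T)\le f(V\cup T)+w(I)/r.$$

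**Proof.** Put $d=v(U)-v(V)$ and $u=v(T)$, so that

$$|d_1|\le A_I/r,\qquad |d_2|\le B_I/r,\qquad |u_1|\le A,\qquad |u_2|\le B.$$

For $0\le t\le1$, the points $z_t=v_0+v(V)+tu$ and $z_t+d$ belong to $\Omega$, since $T$ is disjoint from $U$ and $V$. Let $g(t)=F(z_t+d)-F(z_t)$. By (S) and the mean value theorem on the segment joining these two points,

$$g'(t)=\big(\nabla F(z_t+d)-\nabla F(z_t)\big)\cdot u\le K(|d_1|+|d_2|)(|u_1|+|u_2|)\le w(I)/r.$$

For the product, with its own weight, we have directly $g'(t)=d_2u_1+d_1u_2\le w(I)/r$. Since $g(0)=f(U)-f(V)\le0$, it follows that $f(U\cup T)-f(V\cup T)=g(1)\le w(I)/r$. □

## 5 Approximate solutions by merging

By adding fewer than $n$ variables with zero coefficients, we may assume that $n=2^H$. For $0\le h\le H$, divide $N$ into consecutive *blocks of level $h$*, each of size $2^h$.

> **Algorithm Merge**
>
> **Input:** The coefficients of $l_1$ and $l_2$, an oracle for $F$, the constant $K$, and $\epsilon>0$.
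>
> **Step 1:** Set $m=1+\lfloor 8C^2/\epsilon\rfloor$, and $\mathcal L_{\{i\}}=\{\emptyset,\{i\}\}$ for each $i\in N$.
>
> **Step 2:** For $h=1,\dots,H$, set $r_h=h(h+1)m$, and do the following for each block $I$ of level $h$, with halves $I'$ and $I''$.
>
> - **Step 2.1:** Form all *candidates* $U'\cup U''$ with $U'\in\mathcal L_{I'}$ and $U''\in\mathcal L_{I''}$.
> - **Step 2.2:** Group the candidates $U$ by the $r_h$-cell of $R_I$ containing $v(U)$. Let $\mathcal L_I$ consist of one candidate with the largest $f$ from each group.
>
> **Output:** A member of $\mathcal L_N$ with the largest $f$.

**Proof of Theorem 2.** Starting from an optimal set $U_0$, we construct sets $U_1,\dots,U_H$ such that

$$U_h\cap I\in\mathcal L_I\qquad\text{for every block $I$ of level $h$.}\tag{2}$$

For $h=0$, condition (2) holds by Step 1. If it holds for $h-1$, then $U_{h-1}\cap I$ is a candidate for every block $I$ of level $h$. Going through these blocks one at a time, replace this part of the current set by the candidate kept from its cell. The resulting set $U_h$ satisfies (2). By Lemma 1, with $T$ the part of the current set outside $I$, the replacement in $I$ lowers $f$ by at most $w(I)/r_h$. The blocks of a level have total weight $8C^2$, so

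$$f(U_0)-f(U_H)\le\sum_{h=1}^H\frac{8C^2}{r_h}=\frac{8C^2}{m}\sum_{h=1}^H\Big(\frac1h-\frac1{h+1}\Big)<\epsilon.$$

Since $U_H\in\mathcal L_N$, the output is within $\epsilon$ of the optimum.

It remains to count operations. Store each candidate $U$ as the point $v(U)$ together with pointers to its two halves. At level $h$, the lists being merged have at most $r_h^2$ members each, so a block has at most $r_h^4$ candidates. Each is formed and evaluated in constant time. Its cell in $R_I=R_{I'}+R_{I''}$ is found in $O(r_h)$ time by scanning the grid lines, and a table holds the best candidate of each cell. Step 1 and the recovery of the output from the pointers take $O(n+m)$ time. As there are $n/2^h$ blocks of level $h$, the total is

$$O\Big(nm^5\sum_{h\ge1}\frac{h^5(h+1)^5}{2^h}\Big)=O(nm^5)=O\big((1+C^2/\epsilon)^5n\big).$$

The second time bound follows by taking $t=C/\sqrt\epsilon$, since $(1+t^2)^5/2^t$ is bounded for $t\ge0$. □

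**Proof of Corollary 1.** Here $A=B=1$, which gives the first two values of $C$. For $F=c+XY$, the optimum is at least $f(\emptyset)=c$. It therefore suffices to apply Theorem 2 to $XY$ with additive error $c\epsilon$. □

We have made no attempt to reduce the exponent 5 or the implied constants, which are large. When (M) holds and only moderate accuracy is required, the algorithm of [3] may well be faster in practice.
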